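\documentclass[pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\EXT}{\operatorname{EXT}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\tf}[1]{\mathbf{#1}}
\newcommand{\Esq}{E_{\mathrm{sq}}}

\begin{document}

\title{Extendible side channels and a de Finetti theorem for quantum channel capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how much a finite-dimensional memoryless quantum channel gains when its sender may also use $k$-extendible side channels to the receiver, with no limit on their number or dimension. Such assistance can superactivate quantum capacity for every $k$. We prove that the gain is nevertheless $O(\log k/\sqrt{k})$, with a constant depending only on the dimensions of the assisted channel. The assisted capacities thus form a hierarchy that starts at the symmetric-side-channel capacity and converges to the quantum capacity. The main step is a general inequality: side information having small squashed entanglement with the sender, per channel use, can be removed at a small loss of rate. We also prove convergence for the private capacity, more slowly and provided that the eavesdropper holds the other $k-1$ side outputs, and for the classical capacity assisted by $k$-extendible states. At error $\varepsilon$, the assisted quantum rate converges to the capacity whenever $k(1-\varepsilon)\to\infty$, and it is infinite when $k(1-\varepsilon)\le1$. For PPT channels with positive private capacity, the gain has order exactly $1/k$. Finally, convergence fails if all bipartite $k$-extendible channels are allowed: the capacity is then zero for antidegradable channels and infinite for all others.
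\end{abstract}

\maketitle

\section{Introduction}

A basic task in quantum information theory is to determine the rate at which a sender Alice can establish entanglement with a receiver Bob by using a channel $\mc{N}_{A\to B}$ many times. The optimal rate is the quantum capacity $Q(\mc{N})$. It does not change if Alice can send classical messages for free \cite{BDSW96,BKN00}. Classical messages can be broadcast to any number of receivers, and so it is natural to ask what happens if Alice can send, for free, anything that could be broadcast to $k$ receivers.

Kaur, Das, Wilde, and Winter \cite{KDWW} built a resource theory on this idea. They replaced one-way local operations and classical communication (1W-LOCC) by $k$-extendible channels and obtained converse bounds at finite blocklength. They also singled out a subclass, consisting of local operations together with a $k$-extendible side channel from Alice to Bob, and showed that it approaches 1W-LOCC as $k\to\infty$ when the dimensions are fixed \cite[Appendix~A]{KDWW}.

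For a capacity, the limits come in the opposite order: the blocklength $n$ and the size of the side channel grow first. Finite de Finetti theorems then give no information, because their errors grow with the dimension of at least one party \cite{CKMR07,BPH15,QR21}. Nor are the side channels useless. For $k=2$ they give the symmetric-side-channel capacity of \cite{SSW08}, which can be positive when $Q(\mc{N})=0$ \cite{SY08}. This superactivation occurs even with erasure channels whose erasure probability is arbitrarily close to one \cite{BOS12}, and hence for every $k$.

In this paper, we show that the relaxation still converges. Let $Q_k(\mc{N})$ be the quantum capacity with unlimited $k$-extendible side channels. For every finite-dimensional channel and every $k\ge2$, Theorem~\ref{thm:quantum} states that
\begin{equation}\label{eq:intro}
Q(\mc{N})\le Q_k(\mc{N})\le Q(\mc{N})+f_{|B|}\!\left(\frac{4\log|A|}{k}\right).
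\end{equation}
Here logarithms are to base two, $h_2$ is the binary entropy, and
\begin{equation}\label{eq:f}
f_q(\delta):=\delta+h_2\big(\min\{\sqrt\delta,\tfrac12\}\big)+2\sqrt\delta\,\log q .
\end{equation}
The function $f_q$ is continuous and increasing, and $f_q(0)=0$. Thus $\lim_{k\to\infty}Q_k(\mc{N})=Q(\mc{N})$.

We cannot prove this by approximating Bob's side information with a separable state, since $k$-extendible states can have nearly maximal relative entropy of entanglement (Section~\ref{sec:antisym}). Instead, we let Bob reuse one copy of his side information for many blocks, so that its size becomes negligible. The reuse succeeds with exponentially small probability, but the exponent is a conditional mutual information, which extendibility makes small. A blowing-up lemma then removes the postselection.

This argument uses only squashed entanglement, and so it also limits superadditivity. For any two finite-dimensional channels, it gives
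\begin{equation}\label{eq:intro-sq}
Q(\mc{N}\otimes\mc{M})\le Q(\mc{N})+f_{|B|}\big(2\Esq(\mc{M})\big).
\end{equation}

Section~\ref{sec:prelim} collects notation and tools. In Section~\ref{sec:framework}, we evaluate the capacity assisted by all $k$-extendible channels and define the side-channel model. Section~\ref{sec:removal} contains the main inequality. Section~\ref{sec:bounds} applies it to quantum, private, and classical communication. We give examples in Section~\ref{sec:examples}, treat large errors in Section~\ref{sec:pretty}, and list open questions in Section~\ref{sec:conclusion}.

\textit{Note on related work}: The closest earlier bound is $Q(\mc{N}\otimes\mc{M})\le Q(\mc{N})+E_F(\mc{M})$, due to Winter and Yang \cite[Theorem~17]{WY16}, where $E_F$ is the entanglement of formation. Unlike \eqref{eq:intro-sq}, it is linear and has no dimension factor. However, $E_F$ is unbounded over $k$-extendible channels, so it does not yield \eqref{eq:intro}. Our Lemmas~\ref{lem:test} and \ref{lem:blowup} are variants of results of Beigi and Tomamichel \cite{BT26}, who built on the polynomial method of \cite{KBKBW26} to prove exponential strong converses (see also \cite{CT26}). The step that we add is the reuse of side information in Section~\ref{sec:removal}. It draws on the view of conditional mutual information as a recovery exponent \cite{FR15}, and it is reminiscent of Aaronson's reuse of quantum advice under postselection \cite{Aar05}.

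\section{Preliminaries}\label{sec:prelim}

\subsection{States, channels, and $k$-extendibility}

All systems are finite-dimensional, and $|Y|$ is the dimension of $Y$. Identity factors are often omitted. For a vector $\chi$, not necessarily normalized, $\chi_Y$ is the marginal of $|\chi\rangle\!\langle\chi|$ on $Y$. We write $\Phi$ for a maximally entangled state and $\pi$ for a maximally mixed state.

A state $\rho_{YV}$ belongs to $\EXT_k(Y\!:\!V)$, and is called $k$-extendible, if it is the marginal of a state on $YV_1\cdots V_k$ that is invariant under permutations of the $V_i$. A channel with output $V$ is $k$-extendible if it is the marginal of a channel whose outputs $V_1\cdots V_k$ are permutation invariant. The two-extendible channels are the antidegradable ones. The erasure channel with erasure probability $1-1/k$ is $k$-extendible.

\subsection{Entropies and information}

We write $S$ for the von Neumann entropy, $I(R\rangle Z):=-S(R|Z)$ for the coherent information, and $I(Y;V|W):=S(Y|W)-S(Y|VW)$. We use standard entropy inequalities freely \cite{Wil17}. In particular, weak monotonicity gives $S(Y|V)\ge0$ for two-extendible states. If $\frac12\|\rho-\sigma\|_1\le\varepsilon$, then \cite{Win16}
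\begin{equation}\label{eq:cont}
|S(R|Z)_\rho-S(R|Z)_\sigma|\le2\varepsilon\log|R|+2 .
\end{equation}
For a unit vector $\psi$ and a nonzero vector $v$, the pure states given by $\psi$ and $v/\|v\|$ satisfy this hypothesis with $\varepsilon=\|\psi-v\|$.

For a vector $\chi$, define
\begin{equation}
\lambda(R|Z)_\chi:=\min\{\Tr\sigma_Z:\ \chi_{RZ}\le I_R\otimes\sigma_Z\}.
\end{equation}
If $\chi$ is a unit vector, then $-\log\lambda(R|Z)_\chi$ is the conditional min-entropy, which is at most $S(R|Z)_\chi$ \cite{Tom16}.

The squashed entanglement is $\Esq(Y;V):=\frac12\inf I(Y;V|W)$, where the infimum is over extensions $\rho_{YVW}$ \cite{CW04}. For a $k$-extension, the chain rule gives $\sum_{j=1}^kI(Y;V_j|V_1\cdots V_{j-1})\le2\log|Y|$. Hence \cite{KW04,BCY11}
\begin{equation}\label{eq:monogamy}
\Esq(Y;V)\le\frac{\log|Y|}{k}\qquad\text{for }\rho_{YV}\in\EXT_k(Y\!:\!V).
\end{equation}
For a channel $\mc{M}$, the quantity $\Esq(\mc{M})$ is the largest squashed entanglement between a reference and the output. It satisfies $\Esq(\mc{M}^{\otimes n})=n\Esq(\mc{M})$ \cite{TGW14}.

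\subsection{Capacities}

Let $U:A\to BEF$ be an isometry. Tracing out $EF$ defines a channel $\mc{N}_{A\to B}$. Tracing out $F$ defines a wiretap channel $\mc{W}_{A\to BE}$, in which the eavesdropper receives $E$. The quantum and private capacities are \cite{Dev05,CWY04,Wil17}
\begin{equation}\label{eq:capacities}
Q(\mc{N})=\sup_{m,\,\rho_{RA^m}}\frac{I(R\rangle B^m)}{m},\qquad
P(\mc{W})=\sup_{m,\,\rho_{RA^m}}\frac{S(R|E^m)-S(R|B^m)}{m},
\end{equation}
where $R$ is classical in the second formula. Mixed states may be allowed in the first formula by convexity. Throughout, entropies involving output systems are evaluated after applying $U$ to every input. If $F$ is trivial, then $P(\mc{W})$ is the usual private capacity $P(\mc{N})$. If $E$ is trivial, it is the classical capacity $C(\mc{N})$.

\subsection{Tests and blowing up}

The first lemma is essentially \cite[Lemma~1(ii)]{BT26}.

\begin{lemma}\label{lem:test}
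Let $C$ be an operator on $RY$ with $\Tr_R\{CC^\dag\}\le\kappa I_Y$, and let $\varphi$ be a vector on $RYZ$. Then $\lambda(R|Z)_{C\varphi}\le\kappa\|\varphi\|^2$.
\end{lemma}

\begin{proof}
Let $\eta=\sum_r|r\rangle_R|\eta_r\rangle_Z$ and $\varphi_r:=\langle\eta_r|_Z\,\varphi$. Then $\langle\eta|C\varphi=\sum_r\langle r|C\varphi_r$. The row operator with entries $\langle r|C$ has squared norm $\|\Tr_R\{CC^\dag\}\|\le\kappa$. Therefore
\begin{equation}
\langle\eta|(C\varphi)_{RZ}|\eta\rangle\le\kappa\sum_r\|\varphi_r\|^2=\kappa\,\langle\eta|I_R\otimes\varphi_Z|\eta\rangle .
\end{equation}
Since $\eta$ is arbitrary, $(C\varphi)_{RZ}\le I_R\otimes\kappa\varphi_Z$.
\end{proof}

The second lemma is an entropic form of \cite[Theorem~4 and Lemma~3]{BT26}. We need it for a prescribed vector and with explicit constants, so we give a proof in Appendix~\ref{app:blowup}.

\begin{lemma}[Blowing up]\label{lem:blowup}
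Let $\Pi$ be a projector on $BE$, and let $\delta>0$. There are $m_0$ and a sequence $\zeta_m\to0$, depending only on $\delta$ and $|B|$, with the following property. Suppose that $m\ge m_0$ and that a vector $\chi$ on $RB^mE^mYZ$ satisfies $\|\chi\|\le1$ and $\|\Pi^{\otimes m}\chi\|^2\ge2^{-m\delta}$. Then $\psi:=\Pi^{\otimes m}\chi/\|\Pi^{\otimes m}\chi\|$ satisfies
\begin{equation}
S(R|E^mZ)_\psi\ge-\log\lambda(R|E^mZ)_\chi-mf_{|B|}(\delta)-\zeta_m\,(m+\log|R|).
\end{equation}
\end{lemma}

\section{Framework for $k$-extendible assistance}\label{sec:framework}

\subsection{Bipartite $k$-extendible channels}

In \cite{KDWW}, a bipartite channel $\mc{K}_{RB\to R'B'}$ is called $k$-extendible if it has an extension from $RB_1\cdots B_k$ to $R'B_1'\cdots B_k'$ with two properties. The extension is covariant under permutations of Bob's systems, and its output on $R'B_1'$ equals $\mc{K}$ applied to the input on $RB_1$. The capacity $Q^{(k)}_{\mathrm{II}}(\mc{N})$ of \cite{KDWW} is the supremum of the rates achievable with vanishing error when such channels are free before, between, and after the uses of $\mc{N}$.

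We first show that this capacity does not converge to $Q(\mc{N})$. A similar excess of power was found in \cite{PBHS13} for a different notion of extendible map.

\begin{proposition}\label{prop:zero-infinity}
For every $k\ge2$, the capacity $Q^{(k)}_{\mathrm{II}}(\mc{N})$ is zero if $\mc{N}$ is antidegradable and infinite otherwise.
\end{proposition}

\begin{proof}
A $k$-extendible channel is two-extendible: fix the inputs $B_3,\dots,B_k$ of its extension and discard the corresponding outputs. For antidegradable $\mc{N}$, every protocol assisted by two-extendible channels with error $\varepsilon<1/2$ produces at most $-\log(1-2\varepsilon)$ ebits \cite[Corollary~2]{KDWW}. This proves the first claim.

Otherwise, some output $\rho_{RB}$ of $\mc{N}$ is not two-extendible. By convex separation, there is a Hermitian $O_{RB}$ with $\Tr\{O\rho\}=2$ and $\Tr\{O\sigma\}\le0$ for all two-extendible $\sigma$. The latter condition says that $O_{RB_1}+O_{RB_2}\le0$. Let $O_i^{(n)}$, acting on $R^nB_i^n$, be the average of $O_{RB_i}$ over the $n$ copies. Then
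\begin{equation}
O_1^{(n)}+O_2^{(n)}\le0,\qquad\|[O_1^{(n)},O_2^{(n)}]\|\le2\|O\|^2/n .
\end{equation}
Put $\gamma(x):=\min\{1,\max\{0,x\}\}$. In the $C^*$-algebra of bounded operator sequences modulo null sequences, $(O_1^{(n)})_n$ and $(O_2^{(n)})_n$ commute and have a nonpositive sum. Since $\gamma(x)\gamma(y)=0$ whenever $x+y\le0$, the functional calculus gives $c_n:=\|\gamma(O_1^{(n)})\gamma(O_2^{(n)})\|\to0$.

The norm of $\sum_i\gamma(O_i^{(n)})^2$ equals that of the block matrix $[\gamma(O_i^{(n)})\gamma(O_j^{(n)})]_{ij}$, which is at most $1+(k-1)c_n$. Hence the operators
\begin{equation}
\Lambda_i:=\frac{\gamma(O_i^{(n)})^2}{1+(k-1)c_n}
\end{equation}
satisfy $\sum_i\Lambda_i\le I$. By the law of large numbers, $\Tr\{\Lambda_1\rho^{\otimes n}\}\to1$.

Now measure $\{\Lambda_1,\dots,\Lambda_k,I-\sum_i\Lambda_i\}$. On outcome $i$, prepare $\Phi$ on $R'B_i'$ and $\pi$ on the other outputs. On the last outcome, prepare $\pi$ everywhere. This channel is permutation covariant, and its marginal is
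\begin{equation}
\omega_{R^nB_1^n}\mapsto\Tr\{\Lambda_1\omega\}\,\Phi+\Tr\{(I-\Lambda_1)\omega\}\,\pi\otimes\pi .
\end{equation}
The marginal is therefore $k$-extendible. On input $\rho^{\otimes n}$, its fidelity with $\Phi$ tends to one, uniformly in the Schmidt rank of $\Phi$.
\end{proof}

\subsection{$k$-extendible side channels}

We therefore turn to the subclass of \cite[Section~III\,B]{KDWW}, in which Alice acts locally, sends a system through a $k$-extendible side channel, and Bob acts locally. All communication then goes forward, so Bob can postpone his operations to the end. Let $V$ collect the outputs of all the side channels. Replacing each side channel by its extension shows that the state of $V$, the channel inputs, and Alice's retained system is $k$-extendible on $V$. This leads to the following definition.

\begin{definition}\label{def:code}
A $k$-assisted $(n,M,\varepsilon)$ code for $\mc{N}$ consists of a state $\rho_{RA^nV}\in\EXT_k(RA^n\!:\!V)$ and a decoding channel $\mc{D}_{B^nV\to R'}$, with $|R|=|R'|=M$, such that
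\begin{equation}
\Tr\{\Phi_{RR'}\,\mc{D}(\mc{N}^{\otimes n}(\rho))\}\ge1-\varepsilon .
\end{equation}
The dimension of $V$ is arbitrary. Let $Q_k(\mc{N},\varepsilon)$ be the supremum of $\limsup_n\frac1n\log M_n$ over sequences of such codes, and let $Q_k(\mc{N}):=\inf_{\varepsilon>0}Q_k(\mc{N},\varepsilon)$.
\end{definition}

Conversely, Alice can realize any such code. She prepares a $k$-extension of $\rho$ and uses the $k$-extendible channel that outputs a uniformly random one of $V_1,\dots,V_k$. The model includes forward classical communication and arbitrary shared $k$-extendible states, and $Q_2\ge Q_3\ge\dots\ge Q$. A two-extension has a purification that is symmetric in two enlarged copies of $V$, so $Q_2$ is the symmetric-side-channel capacity of \cite{SSW08}.

\section{Removing weakly entangled side information}\label{sec:removal}

\subsection{Reusing a system}

Fix a multipartite state $\rho$ and $\xi>0$, and consider $\ell$ copies of $\rho$. In this section, operators act on $\ell$ copies of each named system, while entropies and dimensions of those systems refer to one copy.

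Let $T_Y$ be the typical projector of $\rho_Y^{\otimes\ell}$, that is, its spectral projector for the interval $[2^{-\ell(S(Y)+\xi)},2^{-\ell(S(Y)-\xi)}]$. Then $\Tr\{T_Y\rho_Y^{\otimes\ell}\}\to1$ as $\ell\to\infty$. For disjoint $Y$ and $Z$, define
\begin{equation}
\Theta_{Y|Z}:=T_ZT_{YZ}T_Z,\qquad\kappa_{Y|Z}:=2^{\ell(S(Y|Z)+2\xi)} .
\end{equation}
We have $0\le\Theta_{Y|Z}\le I$. From $T_{YZ}\le2^{\ell(S(YZ)+\xi)}\rho_{YZ}^{\otimes\ell}$ and $T_Z\rho_Z^{\otimes\ell}T_Z\le2^{-\ell(S(Z)-\xi)}I$, it follows that
\begin{equation}\label{eq:typical}
\Tr_Y\{\Theta_{Y|Z}^2\}\le\Tr_Y\{\Theta_{Y|Z}\}\le\kappa_{Y|Z}\,I_Z .
\end{equation}

Call a sequence of contractions $L$, indexed by $\ell$, \emph{gentle} if $\|(L-I)\sqrt{\rho^{\otimes\ell}}\|_2\to0$. Typical projectors are gentle. So is any product of a fixed number of gentle sequences, because $LL'-I=L(L'-I)+(L-I)$.

\begin{lemma}[Reuse]\label{lem:reuse}
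Let $L$ be gentle for $\rho_{XH}$, let $\tau:=\rho_H^{\otimes\ell}$, and fix an integer $p\ge1$. Let $X_1,\dots,X_p$ be blocks of $\ell$ copies of $X$, and let $L_i$ be $L$ acting on $X_i$ and on one common block $H$. Then, as $\ell\to\infty$,
\begin{equation}\label{eq:reuse}
\Tr\{L_p\cdots L_1\,(I_{X_1\cdots X_p}\otimes\tau)\,L_1^\dag\cdots L_p^\dag\}\ge(1-o(1))\,2^{\ell p(S(X|H)-2\xi)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $a:=2^{\ell(S(X|H)-2\xi)}$ and $\mc{T}(\sigma):=\Tr_X\{L(I_X\otimes\sigma)L^\dag\}$. The left-hand side of \eqref{eq:reuse} equals $\Tr\mc{T}^p(\tau)$. Since $\mc{T}$ is a positive map, it suffices to prove the following claim and apply it $p$ times: if $\sigma\ge0$ and $\|\sigma-\tau\|_1\to0$, then $\mc{T}(\sigma)\ge a\sigma'$ for some $\sigma'\ge0$ with $\|\sigma'-\tau\|_1\to0$.

Set $\tilde\rho:=T_HT_{XH}\,\rho^{\otimes\ell}\,T_{XH}T_H$. Then $\|\tilde\rho-\rho^{\otimes\ell}\|_1\to0$, and
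\begin{equation}
\tilde\rho_H\le T_H\tau T_H\le\tau,\qquad
\tilde\rho\le2^{-\ell(S(XH)-\xi)}I_X\otimes T_H\le a^{-1}I_X\otimes\tau .
\end{equation}
Let $O:=\sigma^{1/2}\tau^{-1/2}$, with the inverse taken on the support, and let $\tilde\sigma:=O\tilde\rho O^\dag$. Since $O\tau O^\dag\le\sigma$, we have $a\tilde\sigma\le I_X\otimes\sigma$. Moreover,
\begin{equation}
\|(O-I)\tilde\rho^{1/2}\|_2^2\le\|(O-I)\tau^{1/2}\|_2^2\le\|\sigma^{1/2}-\tau^{1/2}\|_2^2\le\|\sigma-\tau\|_1\to0 .
\end{equation}
The first inequality uses $\tilde\rho_H\le\tau$. The second holds because $(O-I)\tau^{1/2}$ equals $\sigma^{1/2}-\tau^{1/2}$ times the support projector of $\tau$. The third is the Powers--St{\o}rmer inequality \cite{PS70}. Hence $\|\tilde\sigma-\rho^{\otimes\ell}\|_1\to0$. As $L$ is gentle, $\sigma':=\Tr_X\{L\tilde\sigma L^\dag\}$ has the required properties.
\end{proof}

\subsection{The main inequality}

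In the next theorem, $V$ is Bob's side information and $W$ is a conditioning system. The system $V'$ is needed only for private communication.

\begin{theorem}\label{thm:removal}
Let $\mc{N}$ and $\mc{W}$ arise from an isometry $U:A\to BEF$. Let $\rho_{RA^nVV'W}$ be any state, and put $\delta:=\frac1nI(RA^n;VV'|W)$. Then
\begin{equation}\label{eq:removal-Q}
I(R\rangle B^nV)\le n\big[Q(\mc{N})+f_{|B|}(\delta)\big].
\end{equation}
If $R$ is classical, then also
\begin{equation}\label{eq:removal-P}
S(RE^n|W)-S(E^n|V')-S(R|B^nV)\le n\big[P(\mc{W})+2f_{|B||F|}(\delta)\big].
\end{equation}
\end{theorem}

\begin{proof}
Write $\hat B=B^n$, $\hat E=E^n$, $\hat F=F^n$, $X=R\hat B\hat E\hat F$, $H=VV'W$, and $d=|H|$. We regard $\rho$ as a state on $XH$. Fix $\xi>0$ and $p\ge1$.

Take blocks $X_1,\dots,X_p$ and one block $H$, as in Lemma~\ref{lem:reuse}. Bold letters denote the union over the $p$ blocks, so that $\tf{X}=\tf{RBEF}$ and $\tf{B}=B^m$ with $m:=n\ell p$. Let $\Pi:=UU^\dag$. Every state of $\tf{X}$ supported on the range of $\Pi^{\otimes m}$ is the output of $m$ channel uses on some input state of $\tf{R}A^m$. We construct such a state and insert it into \eqref{eq:capacities}.

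\emph{Step 1: The operators.} Define the following contractions on $X_iH$:
\begin{equation}
C_i:=\Theta_{R|\hat BV},\qquad D_i:=\Theta_{\hat E|V'},\qquad K_i:=\Theta_{\hat B\hat F|R\hat EW}\,\Theta_{X|W}.
\end{equation}
Put $\bar C:=C_p\cdots C_1$, and define $\bar D$ and $\bar K$ in the same way. The three families act on different parts of $H$, namely $V$, $V'$, and $W$. Two operators from different families therefore commute when their indices differ, and so
\begin{equation}\label{eq:reorder}
\Pi^{\otimes m}\,\bar C\bar D\bar K=L_p\cdots L_1,\qquad L_i:=\Pi^{\otimes n\ell}_{X_i}\,C_iD_iK_i .
\end{equation}
Each $L_i$ is gentle for $\rho_{XH}$. We also have
\begin{align}
\Tr_{\tf{R}}\{\bar C\bar C^\dag\}&\le\kappa_{R|\hat BV}^p\,I, &
\Tr_{\tf{E}}\{\bar D\bar D^\dag\}&\le\kappa_{\hat E|V'}^p\,I,\label{eq:CD}\\
\Tr_{\tf{BF}}\{\bar K\bar K^\dag\}&\le\kappa_{\hat B\hat F|R\hat EW}^p\,I, &
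\Tr_{\tf{X}}\{\bar K^\dag\bar K\}&\le\kappa_{X|W}^p\,I.\label{eq:K}
\end{align}
To verify each bound, first take the partial trace in the block belonging to the two innermost factors, on which no other factor acts. Apply \eqref{eq:typical} and repeat. For \eqref{eq:K}, use $K_iK_i^\dag\le\Theta^2_{\hat B\hat F|R\hat EW}$ and $K_i^\dag K_i\le\Theta_{X|W}^2$.

\emph{Step 2: The state.} Let $\varphi$ purify the operator
\begin{equation}
\kappa_{X|W}^{-p}\,\bar D\bar K\,(I_{\tf{X}}\otimes\tau)\,\bar K^\dag\bar D^\dag
\end{equation}
with a purifying system $G$, and let $\chi:=\bar C\varphi$. The second bound in \eqref{eq:K} gives $\|\chi\|\le\|\varphi\|\le1$. Since $S(X|W)-S(X|H)=n\delta$, Lemma~\ref{lem:reuse} and \eqref{eq:reorder} give
\begin{equation}\label{eq:overlap}
\mu:=\|\Pi^{\otimes m}\chi\|^2\ge(1-o(1))\,2^{-\ell p(n\delta+4\xi)}\ge2^{-m\delta'}
\end{equation}
for large $\ell$, where $\delta':=\delta+5\xi/n$. Set $\psi:=\Pi^{\otimes m}\chi/\sqrt\mu$. Its marginal on $\tf{X}$ is a channel output.

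\emph{Step 3: Bob's uncertainty.} The operator $\bar C$ acts only on $\tf{RB}V$. Lemma~\ref{lem:test} and \eqref{eq:CD} therefore give $\lambda(\tf{R}|\tf{EF}V'WG)_\chi\le\kappa_{R|\hat BV}^p$. Apply Lemma~\ref{lem:blowup} with $EF$ in the role of $E$. Since $\psi$ is pure and $m+\log|\tf{R}|=O(\ell)$, we obtain
\begin{equation}
-S(\tf{R}|\tf{B}V)_\psi=S(\tf{R}|\tf{EF}V'WG)_\psi\ge-p\log\kappa_{R|\hat BV}-mf_{|B|}(\delta')-o(\ell).
\end{equation}
There is only one block of $V$, so discarding it raises the conditional entropy by at most $2\ell\log d$. Thus
\begin{equation}\label{eq:bob}
\frac{S(\tf{R}|\tf{B})_\psi}{\ell p}\le S(R|\hat BV)_\rho+2\xi+nf_{|B|}(\delta')+\frac{2\log d}{p}+o(1).
\end{equation}
By \eqref{eq:capacities}, the left-hand side is at least $-nQ(\mc{N})$. Letting $\ell\to\infty$, then $p\to\infty$, and then $\xi\to0$ proves \eqref{eq:removal-Q}.

\emph{Step 4: The eavesdropper's uncertainty.} Suppose that $R$ is classical. All operators in Step~1 are then block diagonal in the classical basis of $\tf{R}$, so $\tf{R}$ is classical in $\psi_{\tf{X}}$. Let $\Omega:=\bar D\bar K\bar K^\dag\bar D^\dag$, regarded as an operator on $\tf{X}H$. We have
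\begin{align}
\kappa_{X|W}^{p}\,\chi_{\tf{RE}}&\le\Tr_{\tf{BF}H}\{\bar C\Omega\bar C^\dag\}\notag\\
&\le\Tr_{\tf{BF}H}\{\Omega\}\notag\\
&\le|VW|^\ell\,\kappa_{\hat B\hat F|R\hat EW}^p\;I_{\tf{R}}\otimes\Tr_{V'}\{\bar D\bar D^\dag\}.
\end{align}
The first inequality follows from $\tau\le I$. The second holds because, for each value of $\tf{R}$, the operator $\bar C$ is a contraction on systems that are traced out. The third follows from \eqref{eq:K}.

By \eqref{eq:CD}, the trace of $\bar D\bar D^\dag$ on $\tf{E}V'$ is at most $|V'|^\ell\kappa_{\hat E|V'}^p$. Together with the identity $S(X|W)-S(\hat B\hat F|R\hat EW)=S(R\hat E|W)$, this gives
\begin{equation}
-\log\lambda(\tf{R}|\tf{E})_\chi\ge\ell p\big[S(R\hat E|W)-S(\hat E|V')-2\xi\big]-\ell\log d .
\end{equation}
Apply Lemma~\ref{lem:blowup} to the same vector $\chi$, now with $BF$ in the role of $B$ and with $Z$ trivial. The result is
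\begin{equation}\label{eq:eve}
\frac{S(\tf{R}|\tf{E})_\psi}{\ell p}\ge S(R\hat E|W)-S(\hat E|V')-2\xi-nf_{|B||F|}(\delta')-\frac{\log d}{p}-o(1).
\end{equation}
Subtract \eqref{eq:bob} from \eqref{eq:eve}. By \eqref{eq:capacities}, the difference of the left-hand sides is at most $nP(\mc{W})$. Since $f_{|B|}\le f_{|B||F|}$, the same limits prove \eqref{eq:removal-P}.
\end{proof}

\begin{corollary}\label{cor:squashed}
Every state $\rho_{RA^nV}$ satisfies
\begin{equation}\label{eq:squashed}
I(R\rangle B^nV)\le n\Big[Q(\mc{N})+f_{|B|}\Big(\tfrac2n\Esq(RA^n;V)\Big)\Big].
\end{equation}
Consequently, $Q(\mc{N}\otimes\mc{M})\le Q(\mc{N})+f_{|B|}(2\Esq(\mc{M}))$ for every channel $\mc{M}$.
\end{corollary}

\begin{proof}
Take $V'$ trivial in \eqref{eq:removal-Q} and optimize over $W$. If $V$ is the output of $\mc{M}^{\otimes n}$, then $\Esq(RA^n;V)\le n\Esq(\mc{M})$, and the second claim follows from \eqref{eq:capacities}.
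\end{proof}

\section{Bounds on capacities assisted by $k$-extendible side channels}\label{sec:bounds}

\subsection{Quantum capacity}

\begin{theorem}\label{thm:quantum}
Let $k\ge2$. Every state $\rho_{RA^nV}\in\EXT_k(RA^n\!:\!V)$ satisfies, with $r:=\frac1n\log|R|$,
\begin{equation}\label{eq:ext-bound}
\frac1nI(R\rangle B^nV)\le\min\Big\{\log|A|,\ Q(\mc{N})+f_{|B|}\Big(\frac{2(r+\log|A|)}{k}\Big)\Big\}.
\end{equation}
For a $k$-assisted $(n,M,\varepsilon)$ code, the right-hand side is thus an upper bound on $(1-2\varepsilon)r-1/n$. Furthermore,
\begin{equation}\label{eq:main}
Q(\mc{N})\le Q_k(\mc{N})\le Q(\mc{N})+f_{|B|}\Big(\frac{4\log|A|}{k}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Data processing and two-extendibility give
\begin{equation}
I(R\rangle B^nV)\le I(R\rangle A^nV)=S(A^n|V)-S(RA^n|V)\le n\log|A| .
\end{equation}
The other bound in \eqref{eq:ext-bound} follows from \eqref{eq:squashed} and \eqref{eq:monogamy}.

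For a code, twirl the decoded state into an isotropic state with the same fidelity. Neither decoding nor twirling increases the coherent information. The isotropic state has maximally mixed marginals and entropy at most $1+2\varepsilon\log M$, so that
\begin{equation}\label{eq:fano}
I(R\rangle B^nV)\ge(1-2\varepsilon)\log M-1 .
\end{equation}
Let $n\to\infty$ and then $\varepsilon\to0$. The first bound in \eqref{eq:ext-bound} shows that the limiting rate is at most $\log|A|$. Substituting this into the second bound proves \eqref{eq:main}.
\end{proof}

\subsection{Private and classical capacities}

Private capacity can also be superactivated by erasure channels with erasure probability arbitrarily close to one \cite{ZW26}. An eavesdropper who holds the environment of a $k$-extendible side channel can produce the other $k-1$ outputs of its extension. Our converse needs only these outputs.

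\begin{definition}
A $k$-assisted $(n,M,\varepsilon)$ private code for $\mc{W}$ is a state $\rho_{RA^nV_1\cdots V_k}$, invariant under permutations of the $V_i$, in which $R$ is classical and uniform on $M$ values. We require that some measurement of $B^nV_1$ returns $R$ with probability at least $1-\varepsilon$, and that
\begin{equation}
\tfrac12\|\rho_{RE^nV_2\cdots V_k}-\rho_R\otimes\rho_{E^nV_2\cdots V_k}\|_1\le\varepsilon .
\end{equation}
The capacity $P_k(\mc{W})$ is defined from these codes as in Definition~\ref{def:code}.
\end{definition}

Let $C_k(\mc{N})$ be the classical capacity of $\mc{N}$ when Alice and Bob may share, before the message is chosen, any state that is $k$-extendible on Bob's side.

\begin{theorem}\label{thm:private}
For every $k\ge2$,
\begin{align}
P(\mc{W})\le P_k(\mc{W})&\le P(\mc{W})+2f_{|B||F|}\Big(\frac{4\log|A|}{\lfloor\log(k+1)\rfloor}\Big),\label{eq:P}\\
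C(\mc{N})\le C_k(\mc{N})&\le C(\mc{N})+2f_{|A||B|^2}\Big(\frac{4\log|A|}{k}\Big).\label{eq:C}
\end{align}
\end{theorem}

\begin{proof}
The lower bounds are immediate. Consider a private code. Let $V$ be any one of the $V_i$, and let $W$ consist of at most $k-1$ of them. Fano's inequality, \eqref{eq:cont}, data processing, and permutation invariance give
\begin{equation}\label{eq:private-fano}
S(R|E^nW)-S(R|B^nV)\ge(1-3\varepsilon)\log M-3 .
\end{equation}
For $W=V$, the left-hand side is at most $I(R;A^n|V)=S(A^n|V)-S(A^n|RV)$. This is at most $n\log|A|$, because the state is two-extendible for each value of $R$. Thus the limiting rate, as $n\to\infty$ and then $\varepsilon\to0$, is at most $\log|A|$.

Let $s:=\lfloor\log(k+1)\rfloor$. For $i=0,\dots,s$, the quantities $I(RA^n;V_1\cdots V_{2^i-1})$ lie between $0$ and $2\log|RA^n|$. Hence one of their $s$ increments is at most $\frac2s\log|RA^n|$. This increment passes from some number $j$ of copies to $2j+1$ copies. Let $W$ be the first $j$ copies, $V'$ the next $j$, and $V$ the following one. Then
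\begin{equation}
I(RA^n;VV'|W)\le\tfrac2s\,(\log M+n\log|A|).
\end{equation}
By symmetry, $S(E^n|V')=S(E^n|W)$, so the left-hand sides of \eqref{eq:removal-P} and \eqref{eq:private-fano} agree. Combining them and taking limits proves \eqref{eq:P}.

For \eqref{eq:C}, take $E$ trivial and $|F|\le|A||B|$. Apply Alice's encoding to a $k$-extension of the shared state. The message is independent of $V_1\cdots V_k$, so the result is a private code for trivial $E$. We may now take $V'$ trivial. By the chain rule, some choice $V=V_j$, $W=V_1\cdots V_{j-1}$ satisfies $I(RA^n;V|W)\le\frac2k\log|RA^n|$. The same argument therefore applies with $k$ in place of $s$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{PPT channels}

A channel is PPT if its Choi operator has a positive partial transpose. Such a channel has $Q(\mc{N})=0$, but it can have $P(\mc{N})>0$ \cite{HPHH08,SY08}. In that case, the next proposition shows that $Q_k(\mc{N})=\Theta(1/k)$. In particular, no finite level of the hierarchy equals $Q$ for all channels.

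\begin{proposition}\label{prop:ppt}
If $\mc{N}$ is PPT, then $I(R\rangle B^nV)\le2\Esq(RA^n;V)$ for every state $\rho_{RA^nV}$. Moreover, for $k\ge3$,
\begin{equation}\label{eq:ppt}
\frac{P(\mc{N})}{k}\le Q_k(\mc{N})\le\frac{2\log|A|}{k-2}.
\end{equation}
\end{proposition}

\begin{proof}
Use the construction in the proof of Theorem~\ref{thm:removal}, with $F$ and $V'$ trivial. The state $\psi_{\tf{RB}}$ is PPT, so the reduction criterion \cite{HH99} gives $\psi_{\tf{RB}}\le I_{\tf{R}}\otimes\psi_{\tf{B}}$. Averaging over Weyl operators on $V$ gives $\psi_{\tf{RB}V}\le d^\ell\,\psi_{\tf{RB}}\otimes I_V$. By \eqref{eq:overlap} and \eqref{eq:CD},
\begin{equation}
2^{-m\delta'}\le\mu=|\langle\psi|\bar C|\varphi\rangle|^2\le\langle\psi|\bar C\bar C^\dag|\psi\rangle\le d^{2\ell}\kappa_{R|\hat BV}^p .
\end{equation}
Taking logarithms and the same limits as before yields $I(R\rangle B^nV)\le I(RA^n;V|W)$, which proves the first claim. For a code, \eqref{eq:fano} and \eqref{eq:monogamy} now give
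\begin{equation}
(1-2\varepsilon)\log M-1\le\tfrac2k(\log M+n\log|A|).
\end{equation}
The upper bound in \eqref{eq:ppt} follows.

The lower bound uses the construction of Smith and Yard \cite{SY08} (see also \cite{BOS12}). Take unassisted private codes of any rate below $P(\mc{N})$, so that $S(R|B^n)=o(n)$ and $S(R|E^n)=\log M-o(n)$. Let $\phi_x$ purify the codeword for message $x$, and form
\begin{equation}
M^{-1/2}\sum_x|x\rangle_R|x\rangle_{A'}|\phi_x\rangle_{A^nA''}.
\end{equation}
Send $A'A''$ through an erasure channel with erasure probability $1-1/k$ and output $V$. Then
\begin{equation}
I(R\rangle B^nV)=\tfrac1kS(R|E^n)-\big(1-\tfrac1k\big)S(R|B^n)=\tfrac1k\log M-o(n).
\end{equation}
The quantum coding theorem, applied to $\mc{N}^{\otimes n}$ together with this erasure channel, completes the proof.
\end{proof}

\subsection{Antisymmetric side information}\label{sec:antisym}

Antisymmetric states, whose failure of monogamy was studied in \cite{LDHPAW16}, show why approximation by separable states does not suffice. Consider the totally antisymmetric state of $D=kj+1$ particles, each of dimension $D$. Give one particle $Y$ to Alice, and divide the rest into groups $V_1,\dots,V_k$ of size $j$.

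The state of $YV_1$ is $k$-extendible and is supported on the antisymmetric subspace of $j+1$ particles. A product of unit vectors $y\otimes v$, with $v$ antisymmetric, has weight $\|a^\dag(y)v\|^2/(j+1)\le1/(j+1)$ in this subspace, where $a^\dag(y)$ is a fermionic creation operator. The relative entropy of entanglement is therefore at least $\log(j+1)\ge\log|Y|-\log k$. For fixed $k$, it is within a constant of the maximum. Corollary~\ref{cor:squashed} depends only on the squashed entanglement, which is at most $\frac1k\log|Y|$.

\section{Pretty strong converse with extendible side channels}\label{sec:pretty}

A $k$-extendible channel on its own carries no positive rate at errors below $1-1/k$ \cite[Corollary~3]{KDWW}. We now show that $1/k$ remains the relevant scale of fidelity when such channels assist an arbitrary channel.

\begin{theorem}\label{thm:pretty}
Let $x:=k(1-\varepsilon)$. If $x\le1$, then $Q_k(\mc{N},\varepsilon)=\infty$. If $x\ge256$, then
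\begin{equation}\label{eq:pretty}
Q_k(\mc{N},\varepsilon)\le Q(\mc{N})+\frac{4\log|A|}{x^{1/4}}+f_{|B|}\Big(\frac{24\log|A|}{\sqrt x}\Big).
\end{equation}
\end{theorem}

\begin{proof}
The state $\frac1k\Phi_{RV}+(1-\frac1k)\pi_R\otimes\pi_V$ is $k$-extendible and has fidelity at least $1/k$ for every $M$. This proves the first claim.

For the second, we give Bob several copies of $V$ in order to raise the coherent information. Take $F$ trivial and put $\hat\Pi:=(UU^\dag)^{\otimes n}$. Given a code, let $\Lambda_i$ be the operator $\mc{D}^\dag(\Phi)$ acting on $RB^nV_i$. Then $0\le\Lambda_i\le I$ and $\Tr_R\Lambda_i=I/M$.

Let $\nu$ be the largest eigenvalue of $\frac1k\sum_i\hat\Pi\Lambda_i\hat\Pi$. Evaluating this operator on a $k$-extension of the code state shows that $\nu\ge1-\varepsilon$. The maximally mixed state on the corresponding eigenspace is invariant under permutations of the $V_i$ and is supported on the range of $\hat\Pi$. Let $\omega$ be a vector purifying it with a system $G$, and put
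\begin{equation}
u_i:=\hat\Pi\Lambda_i\omega-\nu\omega .
\end{equation}
By symmetry, $\langle\omega|\Lambda_i|\omega\rangle=\nu$. Hence $u_i\perp\omega$ and $\|u_i\|^2\le\nu$. The inner products $\langle u_i|u_j\rangle$ with $i\ne j$ are all equal, and they are nonpositive because $\sum_iu_i=0$.

Choose $s:=\lceil\sqrt{k/(1-\varepsilon)}\,\rceil$, so that $k':=\lfloor k/s\rfloor\ge\sqrt x/4\ge4$. The vector $\chi:=\frac1s\sum_{i\le s}\Lambda_i\omega$ satisfies $\|\chi\|\le1$, $\|\hat\Pi\chi\|\ge\nu$, and
\begin{equation}\label{eq:close}
\|\nu^{-1}\hat\Pi\chi-\omega\|=\frac1{s\nu}\Big\|\sum_{i\le s}u_i\Big\|\le\frac1{\sqrt{s\nu}}\le x^{-1/4}.
\end{equation}
The average of $\Lambda_1,\dots,\Lambda_s$ lies between $0$ and $I$, and its partial trace over $R$ is $I/M$. Lemma~\ref{lem:test} thus gives $\lambda(R|E^nV_{s+1}\cdots V_kG)_\chi\le1/M$.

Fix $\delta>0$. For large $n$ we have $(1-\varepsilon)^2\ge2^{-n\delta}$, so Lemma~\ref{lem:blowup} applies to $\chi$. Purity, \eqref{eq:close}, and \eqref{eq:cont} then give
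\begin{equation}
I(R\rangle B^nV_1\cdots V_s)_\omega\ge(1-2x^{-1/4}-\zeta_n)\log M-n\big(f_{|B|}(\delta)+\zeta_n\big)-2 .
\end{equation}
The marginal of $\omega$ on $RB^nE^nV_1\cdots V_s$ is a channel output and is $k'$-extendible on $V_1\cdots V_s$. Apply \eqref{eq:ext-bound}, and let $n\to\infty$ and then $\delta\to0$. Any limiting rate $r$ is finite and satisfies
\begin{equation}
(1-2x^{-1/4})\,r\le\min\Big\{\log|A|,\ Q(\mc{N})+f_{|B|}\Big(\frac{2(r+\log|A|)}{k'}\Big)\Big\}.
\end{equation}
Since $x\ge256$, the first bound gives $r\le2\log|A|$. Substituting this into the second proves \eqref{eq:pretty}.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

We have determined which of the two classes of assisting operations in \cite{KDWW} captures the quantum capacity as $k\to\infty$. The full class of bipartite $k$-extendible channels detects only antidegradability. The side-channel subclass gives capacities converging to $Q(\mc{N})$, at a speed that does not depend on the size of the side channels. Since that size is unbounded, the convergence does not provide an algorithm for computing $Q(\mc{N})$.

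Several questions remain. Our general bound on $Q_k-Q$ is $O(\log k/\sqrt k)$, whereas our examples have order $1/k$. The square root comes from Lemma~\ref{lem:blowup}, and we do not know whether $f_{|B|}(\delta)$ in \eqref{eq:squashed} can be replaced by a constant multiple of $\delta$, as it can for PPT channels. The bound for the private capacity decays only as $\log\log k/\sqrt{\log k}$ and may be far from optimal. Finally, our proof uses Alice's freedom to choose the channel input, so it leaves open the corresponding statement for the one-way distillable entanglement of a given state.

\appendix

\section{Proof of Lemma~\ref{lem:blowup}}\label{app:blowup}

Following \cite{BT26}, we approximate $\Pi^{\otimes m}$ by a polynomial of low degree. Suppose first that $\delta<1$, and put $t:=\lceil m\sqrt\delta\rceil$, so that $t<m$ for large $m$. The discrete Chebyshev polynomial
\begin{equation}
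c_t(y):=t!\sum_{j=0}^t(-1)^{t-j}\binom tj\binom{y+j}{t}\binom{y+j-m}{t}
\end{equation}
has degree $t$ and satisfies \cite[Section~2.8]{Sze75}
\begin{equation}
\sum_{y=0}^{m-1}c_t(y)^2=\frac{m}{2t+1}\prod_{j=1}^t(m^2-j^2).
\end{equation}
At $y=-1$ only the term $j=0$ is nonzero, so $|c_t(-1)|=\prod_{j=1}^t(m+j)$. The polynomial $b(y):=c_t(y-1)/c_t(-1)$ therefore has $b(0)=1$ and
\begin{equation}
b(y)^2\le m\prod_{j=1}^t\frac{m-j}{m+j}\le m\prod_{j=1}^te^{-2j/m}\le me^{-m\delta}\qquad(y=1,\dots,m).
\end{equation}

Define $\tilde\Pi:=b\big(\sum_{i=1}^m(I-\Pi_i)\big)$, where $\Pi_i$ acts on the $i$th pair $BE$. For large $m$,
\begin{equation}\label{eq:approx}
\Pi^{\otimes m}\tilde\Pi=\Pi^{\otimes m},\qquad\|\tilde\Pi\|\le1,\qquad\|\tilde\Pi-\Pi^{\otimes m}\|^2\le me^{-m\delta}.
\end{equation}
If $\delta\ge1$, take instead $t:=m$ and $\tilde\Pi:=\Pi^{\otimes m}$, for which \eqref{eq:approx} also holds. Let $\mu:=\|\Pi^{\otimes m}\chi\|^2$ and $\tilde\psi:=\tilde\Pi\chi/\sqrt\mu$. Then $\|\tilde\psi\|\ge1$ and
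\begin{equation}\label{eq:psi-close}
\|\tilde\psi-\psi\|^2\le m\,(2/e)^{m\delta}\to0 .
\end{equation}

The operator $\tilde\Pi$ is a sum of terms, each acting on at most $t$ pairs. Expand it as $\tilde\Pi=\sum_ww\otimes e_w$, where $e_w$ acts on $E^m$ and $w$ ranges over the tensor products of Weyl unitaries on $B^m$ with at most $t$ nonidentity factors. The number $J$ of these products obeys
\begin{equation}\label{eq:count}
\log J\le m\,h_2(\min\{t/m,\tfrac12\})+2t\log|B| .
\end{equation}
Orthogonality of the Weyl operators gives $\sum_we_w^\dag e_w=|B|^{-m}\Tr_{B^m}\{\tilde\Pi^2\}\le I$.

Suppose that $\chi_{RE^mZ}\le I_R\otimes\sigma$. By the Cauchy--Schwarz inequality and the unitarity of each $w$,
\begin{equation}
\tilde\psi_{RE^mZ}\le\frac J\mu\sum_we_w\,\chi_{RE^mZ}\,e_w^\dag\le I_R\otimes\frac J\mu\sum_we_w\sigma e_w^\dag .
\end{equation}
The last tensor factor has trace at most $J\,2^{m\delta}\Tr\sigma$. Since $\|\tilde\psi\|\ge1$, the unit vector $\tilde\psi/\|\tilde\psi\|$ satisfies
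\begin{equation}
S(R|E^mZ)\ge-\log\lambda(R|E^mZ)_\chi-m\delta-\log J .
\end{equation}
By \eqref{eq:count}, $m\delta+\log J\le mf_{|B|}(\delta)+o(m)$. By \eqref{eq:psi-close} and \eqref{eq:cont}, passing to $\psi$ changes the entropy by at most $o(1)\log|R|+2$. Both $o$-terms depend only on $m$, $\delta$, and $|B|$, which proves the lemma.

\end{document}
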